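# The Minimax Rate of Private Federated Learning with Proximal-PL Losses

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study federated learning (FL) with $N$ heterogeneous silos, each holding $n$ records and trusting neither the server nor the other silos. The loss may be non-convex and non-smooth, but it satisfies the proximal Polyak–Łojasiewicz (PPL) inequality with condition number $\kappa$. Under inter-silo record-level differential privacy (ISRL-DP), Lowy, Ghafelebashi and Razaviyayn (2023) obtained excess risk of order $\frac{\kappa}{Nn}+\frac{\kappa^2d}{\epsilon^2n^2N}$. We show that for PPL population losses the minimax excess risk is, in the same units and up to logarithms,
$$\min\Big\{1,\ \frac1{Nn}+\frac{d}{\epsilon^2n^2N}+\frac{\kappa^2d^2}{\epsilon^4n^4N^2}\Big\}.$$
This holds for every $N\ge2$ and every $\kappa$, provided $n$ and $d$ are at least polylogarithmic and $\delta$ is polynomially small. Thus the optimal strongly convex rate is attainable, with no polynomial factor of $\kappa$, whenever the earlier bound is non-trivial. For larger $\kappa$, non-convexity has an unavoidable cost, even for fully interactive protocols with unlimited computation and communication. We also prove the corresponding upper bound for shuffle DP (SDP).

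## 1 INTRODUCTION

In cross-silo FL, institutions such as hospitals fit a common model without pooling their records. If the server may be compromised, everything that an institution sends must protect each of its records. ISRL-DP formalizes this requirement. SDP relaxes it by routing the messages through a trusted anonymizer.

For convex losses, the optimal ISRL-DP rates are largely understood (Lowy and Razaviyayn, 2023a; Gao et al., 2024). The PPL condition (Karimi et al., 2016) is a standard route to global guarantees without convexity, and it accommodates constraints and regularizers. However, the known private guarantees for this class degrade polynomially with the condition number.

**Problem setup:** Silo $i\in[N]$ holds $n$ independent records from an unknown distribution $\mathcal D_i$ on $\mathcal X$. Put $\mathcal D=\frac1N\sum_i\mathcal D_i$, and write $\mathcal D\phi$ for the mean of $\phi$ under $\mathcal D$. The silos wish to minimize
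$$F(w)=F^0(w)+f^1(w),\qquad F^0(w)=\mathcal Df^0(w,\cdot),\qquad w\in\mathbb R^d.$$
The excess risk of an output $\hat w$ is $\mathbb EF(\hat w)-F^*$. Let $L$, $\beta$ and $\mu$ be the Lipschitz, smoothness and PPL parameters, and let $\kappa=\beta/\mu\ge1$. Define
$$\rho^2=\frac{d\ln(1/\delta)}{\epsilon^2n^2N}\ \text{ for ISRL-DP},\qquad \rho^2=\frac{d\ln^2(1/\delta)}{\epsilon^2n^2N^2}\ \text{ for SDP}.$$

**Contributions and Related Work:** Theorem 2.1 of Lowy, Ghafelebashi and Razaviyayn (2023), henceforth LGR, gives excess risk $\widetilde O\big(\frac{L^2}\mu(\frac\kappa{Nn}+\kappa^2\rho^2)\big)$ under full participation. The strongly convex lower bound contains no $\kappa$. This leaves two questions.

> **Question 1.** Can the factors of $\kappa$ be removed?
>
> **Question 2.** Is private FL ever harder for PPL losses than for strongly convex ones?

Our *first contribution* (Section 2) answers Question 1. We give ISRL-DP and SDP algorithms in whose risk $\kappa$ appears polynomially only through the higher-order term $\kappa^2\rho^4$.

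Our *second contribution* (Section 3) answers Question 2 for ISRL-DP. No protocol can avoid that term, even with only two silos.

| Result | Setting | Excess risk in units of $L^2/\mu$ (logs omitted) |
|---|---|---|
| LGR, Thm. 2.1 | population; ISRL-DP, SDP | $\frac\kappa{Nn}+\kappa^2\rho^2$ |
| LGR, Thm. 2.2 | empirical; ISRL-DP, SDP | $\kappa\rho^2$ |
| **Theorem 2.1** | population; ISRL-DP, SDP | $\frac1{Nn}+\rho^2+\kappa^2\rho^4$ |
| **Theorem 3.1** (lower bound) | population; ISRL-DP | $\min\{1,\frac1{Nn}+\rho^2+\kappa^2\rho^4\}$ |

Remark 2.2 compares the assumptions in the first and third rows.

Later work on private PL optimization has mostly assumed a trusted curator. Lowy and Razaviyayn (2023b) extend the PPL analysis to heavy tails and keep the factors of $\kappa$. For unconstrained empirical risk, Menart et al. (2024) obtain the central analogue of $\kappa\rho^2$. Lowy, Ullman and Wright (2024) sharpen this by following it with private SPIDER (Fang et al., 2018; Arora et al., 2023). Restarting SPIDER repeatedly suggests the expression $\rho^2+\kappa^2\rho^4$ for empirical risk. We show that this is the exact price of ISRL-DP for population risk, and that it can be combined with the optimal statistical term.

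Oracle lower bounds for non-convex and PL problems use chain constructions (Carmon et al., 2020; Yue et al., 2023), recently in multi-scale form (Zhou et al., 2026). Menart and Nikolov (2025) study private oracles for convex losses. Such bounds restrict how the loss is accessed. In our lower bound, each silo may inspect its loss functions in full.

### 1.1 Preliminaries

**Differential Privacy:** A mechanism is $(\epsilon,\delta)$-DP if its output laws $P,P'$ on data sets differing in one record satisfy $P(E)\le e^\epsilon P'(E)+\delta$ for all events $E$. In a protocol, each message of a silo depends only on its own records, its own coins and earlier messages.

A protocol is **ISRL-DP** if, for every $i$ and every behavior of the other parties, their joint view is $(\epsilon,\delta)$-DP in the records of silo $i$. It is **SDP** if the collection of shuffled messages is $(\epsilon,\delta)$-DP. Throughout, $\epsilon\le15$, $\delta<1/2$, and all silos take part in every round.

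**Notation and Assumptions:** The symbols $c,C$ denote absolute constants. $\widetilde O$ and $\widetilde\Omega$ hide powers of $\log(2Nnd\kappa)$, and $\mathcal L$ denotes a sufficiently large factor of this kind. As in LGR, a point $w_0$ and a bound $\Delta\ge F(w_0)-F^*$ are given.

**Assumption 1.** The function $f^1$ is proper, closed and convex. On its domain $\mathcal W$, every $f^0(\cdot,x)$ is $L$-Lipschitz and $\beta$-smooth.

**Assumption 2 (PPL at batch size $B$).** Let $\hat F=\hat F^0+f^1$ be the empirical loss of $B$ fresh records from each silo. For every $w\in\mathcal W$,
$$\mu\,\mathbb E[\hat F(w)-\inf\hat F]\le-\beta\,\mathbb E\min_y\Big[\langle\nabla\hat F^0(w),y-w\rangle+\tfrac\beta2\|y-w\|^2+f^1(y)-f^1(w)\Big].$$
We allow $B=\infty$, meaning $\hat F=F$. This case is the usual PPL inequality for the population loss.

## 2 ALGORITHMS FOR PROXIMAL-PL LOSSES

### 2.1 Multi-Scale Proximal Gradient Descent

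A *$(K,\tau)$-oracle* receives up to $K$ adaptively chosen functions $\psi:\mathcal X\to\mathbb R^d$, each with a bound $\sup\|\psi\|\le b$. It estimates each $\mathcal D\psi$ to within $\tau b$.

Algorithm 1 uses oracles $i=0,\dots,P+1$, built on disjoint shares of the data, with
$$T=\lceil10\kappa\rceil,\qquad K_i=\lceil P(1+15T2^{-i})\rceil,\qquad \tau_i=\frac{2^{-i}}{3(P+2)}.\tag{1}$$

> **Algorithm 1: Multi-Scale Prox-GD.** A *step with $g$* is the update $w\leftarrow\mathrm{prox}_{f^1/(2\beta)}(w-g/(2\beta))$.
>
> 1. Starting from $w_0$, take $\lceil3\kappa\ln(1+\mu\Delta/L^2)\rceil$ steps with $g=0$.
> 2. In phase $h=1,\dots,P$, set anchors $z_0=\dots=z_{h+1}=w$ and repeat $T$ times:
>    - For each $j$, if $\|w-z_j\|>2^{-j}L/\beta$, set $z_j=w$.
>    - Let $\psi_0=\nabla f^0(z_0,\cdot)$ and $\psi_j=\nabla f^0(z_j,\cdot)-\nabla f^0(z_{j-1},\cdot)$. If the phase has just begun or an anchor of $\psi_j$ has moved, send $\psi_j$ to oracle $h+1-j$ with bound $3L2^{-j}$.
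>    - Add the latest estimates of $\mathcal D\psi_0,\dots,\mathcal D\psi_{h+1}$, project the sum onto the ball of radius $L$, and step with the result.
> 3. Output $\hat w=w$.
>
> An oracle that has aborted or exhausted its budget answers $0$.

The estimator is a variant of the tree-based private SPIDER of Arora et al. (2023). Its useful feature is that queries requiring high relative accuracy are rare.

### 2.2 Reusing the Records

Using fresh records for every query puts $\kappa$ into the statistical error. We therefore reuse the records and correct the resulting overfitting. Algorithm 2 keeps $U$ disjoint batches and reweights neighboring batches whenever they disagree.

It answers $k$ scalar queries $q:\mathcal X\to[-1,1]$. A vector query reduces to $2d$ scalar ones. The parameters $U,\theta,\Lambda,\zeta_u$ are set in Appendix B, and $\mathrm{clip}_u$ projects pointwise onto $[e^{-\zeta_u},e^{\zeta_u}]$.

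> **Algorithm 2: Reweighted Batches.** Initialize weight functions $\omega_1,\dots,\omega_U\equiv1$ and $W=0$. On query $q$:
>
> 1. For each $u$, obtain a private average $A_u$ of $\omega_uq$ over batch $u$.
> 2. For $u=1,\dots,U-1$ and $s=\pm1$ in turn, raise a flag with probability $1/(1+e^{-y})$, where $y=\frac\Lambda\theta[s(A_u-A_{u+1})-20\theta]$. At the first flag, set
> $$\omega_u\leftarrow\mathrm{clip}_u(\omega_u-\theta sq),\quad\omega_{u+1}\leftarrow\mathrm{clip}_{u+1}(\omega_{u+1}+\tfrac\theta2sq),\quad W\leftarrow W+2^u.$$
> Then abort if $W\ge k$, and otherwise return to step 1.
> 3. If no flag was raised, answer $A_1+\mathrm{Laplace}(\theta/\Lambda)$.

Privacy comes entirely from step 1. The server's randomization serves only to limit overfitting.

**Theorem 2.1 (Multi-Scale Prox-GD: Heterogeneous PPL FL).** *Grant Assumptions 1 and 2, and let $n\ge\mathcal L$. In either privacy model, Algorithm 1 has an $(\epsilon,\delta)$-private implementation with*
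$$\mathbb EF(\hat w)-F^*=\widetilde O\left(\frac{L^2}\mu\min\Big\{1,\ \frac1{N\min\{n,B\}}+\rho^2+\kappa^2\rho^4\Big\}\right).$$
*It uses $\widetilde O(\kappa d)$ rounds. Under ISRL-DP, each silo sends $\widetilde O(\kappa d)$ real numbers in total.*

This is the same communication volume as in LGR, spread over more rounds. The next theorem keeps their round complexity.

**Theorem 2.2 (One-Pass Version).** *Grant Assumptions 1 and 2, and let $n\ge\mathcal L\kappa$ and $\kappa\rho\le1/\mathcal L$. In either privacy model, there is an $(\epsilon,\delta)$-private implementation that uses each record in only one round, takes $\widetilde O(\kappa)$ rounds, and has*
$$\mathbb EF(\hat w)-F^*=\widetilde O\left(\frac{L^2}\mu\min\Big\{1,\ \frac1{N\min\{n,B\}}+\rho^2+\frac{\kappa^2}{N^2n^2}\Big\}\right).$$

**Remark 2.1 (Optimality).** Step 1 of Algorithm 1 achieves excess risk $7L^2/\mu$ without any data. Hence the bound of LGR is informative only when $\kappa\rho\lesssim1$. Throughout that range, and for $B\ge n$, Theorem 2.1 gives the strongly convex rate $\frac{L^2}\mu(\frac1{Nn}+\rho^2)$.

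**Remark 2.2 (Batch size).** LGR impose Assumption 2 with $B=\widetilde\Theta(n/\kappa)$. If it is known only at that batch size, our theorems retain their term $\kappa/(Nn)$ and improve the privacy term. If it holds for the population, or for some $B\ge n$, both terms improve.

## 3 LOWER BOUND

**Theorem 3.1 (ISRL-DP Lower Bound).** *Let $N\ge2$, $d\ge C\log^2(Nn)$ and $\delta\le(Nn)^{-7}$. For every $(\epsilon,\delta)$-ISRL-DP algorithm, there are a loss and silo distributions satisfying Assumptions 1 and 2 with $B=\infty$ for which*
$$\mathbb EF(\hat w)-F^*=\widetilde\Omega\left(\frac{L^2}\mu\min\Big\{1,\ \frac1{Nn}+\frac d{\epsilon^2n^2N}+\frac{\kappa^2d^2}{\epsilon^4n^4N^2}\Big\}\right).$$

The algorithm need not be compositional, symmetric or gradient-based.

**Remark 3.1 (Threshold).** If also $\log(1/\delta)=O(\log(Nn))$, Theorems 2.1 and 3.1 match. For small $\rho$, the strongly convex rate is then attainable exactly when $\kappa\lesssim\rho^{-1}+\rho^{-2}(Nn)^{-1/2}$, up to logarithms.

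The hard instance consists of about $d$ independent chains. Each chain has about $\kappa\sigma$ secret tokens, where $\sigma L$ is the size of the gradient signal. Each token is stored at an address given by its predecessor, and the minimizer reveals the last token.

Consecutive tokens belong to different silos and lie under random masks that cancel in $F$. As a result, no link of a chain can be skipped. Privacy allows only about $N(n\epsilon\sigma)^2$ links to influence the transcript. Comparing this number with $d\kappa\sigma$ gives $\sigma\approx\kappa\rho^2$. Appendix C contains the proof.

## 4 CONCLUDING REMARKS AND OPEN QUESTIONS

We determined, up to logarithms, the minimax excess risk of ISRL-DP FL with heterogeneous silos and a PPL population loss. Three questions remain open.

- Is the term $\kappa^2\rho^4$ necessary under shuffle or central DP? Our lower bound does not apply to those models.
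- Can the rate of Theorem 2.1 always be attained in $\widetilde O(\kappa)$ rounds?
- What is the optimal trade-off between rounds and risk under partial participation, which LGR allow and we do not treat?

## References

- Arora, Bassily, González, Guzmán, Menart, Ullah (2023). Faster rates of convergence to stationary points in differentially private optimization. *ICML*.
- Bar-Yossef, Jayram, Kumar, Sivakumar (2004). An information statistics approach to data stream and communication complexity. *JCSS*.
- Bassily, Nissim, Smith, Steinke, Stemmer, Ullman (2016). Algorithmic stability for adaptive data analysis. *STOC*.
- Braverman, Garg, Ma, Nguyen, Woodruff (2016). Communication lower bounds for statistical estimation problems via a distributed data processing inequality. *STOC*.
- Bun, Steinke (2016). Concentrated differential privacy: simplifications, extensions, and lower bounds. *TCC*.
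- Bun, Ullman, Vadhan (2014). Fingerprinting codes and the price of approximate differential privacy. *STOC*.
- Carmon, Duchi, Hinder, Sidford (2020). Lower bounds for finding stationary points I. *Math. Program.*
- Cheu, Joseph, Mao, Peng (2022). Shuffle private stochastic convex optimization. *ICLR*.
- Cohen, Lyu (2023). The target-charging technique for privacy analysis across interactive computations. *NeurIPS*.
- Dwork, Feldman, Hardt, Pitassi, Reingold, Roth (2015). Generalization in adaptive data analysis and holdout reuse. *NeurIPS*.
- Fang, Li, Lin, Zhang (2018). SPIDER: near-optimal non-convex optimization via stochastic path-integrated differential estimator. *NeurIPS*.
- Feldman, Guzmán, Vempala (2017). Statistical query algorithms for mean vector estimation and stochastic convex optimization. *SODA*.
- Gao, Lowy, Zhou, Wright (2024). Private heterogeneous federated learning without a trusted server revisited. *ICML*.
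- Gribelyuk, Lin, Lyu, Majid, Woodruff, Yu, Zhou (2026). Adaptive data analysis and adversarial robustness on insertion-deletion streams. arXiv:2611.08699.
- Hardt, Rothblum (2010). A multiplicative weights mechanism for privacy-preserving data analysis. *FOCS*.
- Jayram (2009). Hellinger strikes back: a note on the multi-party information complexity of AND. *RANDOM*.
- Karimi, Nutini, Schmidt (2016). Linear convergence of gradient and proximal-gradient methods under the Polyak–Łojasiewicz condition. *ECML*.
- Lowy, Ghafelebashi, Razaviyayn (2023). Private non-convex federated learning without a trusted server. *AISTATS*.
- Lowy, Razaviyayn (2023a). Private federated learning without a trusted server: optimal algorithms for convex losses. *ICLR*.
- Lowy, Razaviyayn (2023b). Private stochastic optimization with large worst-case Lipschitz parameter. *ALT*.
- Lowy, Ullman, Wright (2024). How to make the gradients small privately. *ICML*.
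- Lyubarskii, Vershynin (2010). Uncertainty principles and vector quantization. *IEEE Trans. Inf. Theory*.
- Menart, Nikolov (2025). On the gradient complexity of private optimization with private oracles. arXiv:2511.13999.
- Menart, Ullah, Arora, Bassily, Guzmán (2024). Differentially private non-convex optimization under the KL condition with optimal rates. *ALT*.
- Nisan, Wigderson (1993). Rounds in communication complexity revisited. *SIAM J. Comput.*
- Yue, Fang, Lin (2023). On the lower bound of minimizing Polyak–Łojasiewicz functions. *COLT*.
- Zhou, Liu, Suzuki (2026). Gradient descent is optimal for nonconvex optimization when $d\ge7$. arXiv:2612.39689.

# SUPPLEMENTARY MATERIAL

## A Building Blocks

**Lemma A.1 (Private averages).** *Consider a batch with $n'$ records from each silo, and put $m=Nn'$. In either privacy model, one can $(\epsilon,\delta)$-privately answer $k'$ adaptive queries $\phi:\mathcal X\to[-2,2]$ so that:*

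1. *With probability $1-\gamma$, every answer is within $C\sqrt{k'}\rho\frac n{n'}\log^2(2k'/\gamma)$ of its batch mean.*
2. *For fixed coins and a fixed query, changing one record changes the answer by at most $4/m$.*

*Proof.* Replacing $\epsilon$ by $\min\{\epsilon,1\}$ costs only a constant. The silos enforce the range and the query budget themselves.

For ISRL-DP, each silo adds Gaussian noise of variance $Ck'\ln(1/\delta)/(\epsilon n')^2$ to its local mean, and the server averages the results. Privacy follows from zCDP composition (Bun and Steinke, 2016). Both claims are then immediate.

For SDP, we use the scalar protocol of Cheu et al. (2022, Lemma 3.1). It rounds each bounded value randomly within its range and adds binomial noise. It is $(\epsilon',\delta')$-SDP and estimates the sum without bias, with variance $O(\ln(1/\delta')/\epsilon'^2)$. Take $\epsilon'=c\epsilon/\sqrt{k'\ln(2/\delta)}$ and $\delta'=\delta/(2k')$, and apply advanced composition. The error is a sum of independent bounded centered variables, so Bernstein's inequality gives claim 1. Claim 2 holds because rounding stays within the range. ∎

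**Lemma A.2 (Kashin representation; Lyubarskii and Vershynin, 2010).** *There is a matrix $V\in\mathbb R^{d\times2d}$ with $\|V\|\le1$ such that every $y\in\mathbb R^d$ equals $Vt$ for some $t$ with $\|t\|_\infty\le C\|y\|/\sqrt d$.*

Choose the representation of least Euclidean norm among these. As observed by Feldman et al. (2017), a vector query of relative accuracy $\tau$ then reduces to $2d$ queries with values in $[-1,1]$ and accuracy $c\tau$.

## B Proofs of Theorems 2.1 and 2.2

### B.1 Accuracy of Algorithm 2

The standard analysis of $k$ adaptive queries needs $\widetilde O(\sqrt k/\tau^2)$ samples (Bassily et al., 2016), which is too many here. The sharper bound $\widetilde O(\sqrt k/\tau+1/\tau^2)$ is taken up by Gribelyuk et al. (2026), and we claim no novelty for that bound itself. We need it for non-identically distributed records seen only through private averages, so we give a self-contained proof. It draws on holdout reuse (Dwork et al., 2015), mistake-driven updates (Hardt and Rothblum, 2010), and charging only for positive tests (Cohen and Lyu, 2023).

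For $k\ge2$, $\tau,\gamma\in(0,1)$ and batches of $m=Nn'$ records, set
$$U=\lceil\log_2k\rceil+1,\qquad\theta=\frac\tau{30U},\qquad\Lambda=C\ln\frac k{\gamma\tau},$$
$$\alpha=\frac{4\Lambda}{m\theta},\qquad c_u=\frac{8k}{2^u},\qquad\zeta_u=4\Lambda\alpha\sqrt{c_u}.$$

**Lemma B.1.** *Algorithm 2 makes at most $2k$ calls to each batch. Suppose that $m\ge C\Lambda^2(\sqrt k/\theta+\sqrt U/\theta^2)$, and that with probability $1-\gamma$ all private averages are within $\theta$ of their batch means. Then, with probability $1-2\gamma$, every query $q$ is answered to within $\tau$ of $\mathcal Dq$.*

*Proof.* Each pass ends with an answer or raises $W$ by at least $2$. This bounds the number of calls. Since $2^u\zeta_u^2=2^{11}\Lambda^4k/(m\theta)^2$, the hypothesis on $m$ gives
$$\zeta_u\le\tfrac12,\qquad\zeta_U\le\theta/3,\qquad\textstyle\sum_u2^u\zeta_u^2\le k\theta^2.\tag{2}$$
In particular, $|\omega_uq|\le2$. Write $\hat E_u$ for the mean over batch $u$.

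**Stability:** Let $\pi$ be the sequence of test outcomes and answers. Fix $u$, the other batches, and the coins of the analyst and of Lemma A.1. The queries and weights are then determined by the past of $\pi$. We show that $\pi$ is $(\zeta_u,e^{1-\Lambda})$-DP in batch $u$.

Changing a record affects only the tests with index $u-1$ or $u$, and the answers if $u=1$. Call such a step *charged* if it is a raised flag or an answer. The abort rule allows at most $k2^{1-u}+1$ such flags. Since $2^u\le4k$, at most $c_u$ steps are charged.

Condition on the past. Let $\ell$ be the log-likelihood ratio of an affected step, and let $p$ be the probability that it is charged. Lemma A.1(2) gives $|\ell|\le\alpha$. An unraised flag has $|\ell|\le2\alpha p$, because the derivative of $\ln(1+e^y)$ is the flag probability, which varies by a factor of at most $e^\alpha\le2$. Hence $\mathbb E\ell^2\le3p\alpha^2$.

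The identity $\mathbb Ee^{-\ell}=1$ and the bound $e^t\le1+t+t^2$ for $|t|\le1$ give $\mathbb E\ell\le\mathbb E\ell^2$. Put $\lambda=\Lambda/\zeta_u\ge1$, so that $\lambda\alpha=1/(4\sqrt{c_u})\le1/4$. Then
$$\mathbb Ee^{\lambda\ell-\mathbb 1[\text{charged}]/c_u}\le1+\frac{3p}{8c_u}-pe^{-1/4}(1-e^{-1/c_u})\le1.$$
Multiplying over the steps gives $\mathbb Ee^{\lambda\sum\ell}\le e$. By Markov's inequality, $\Pr(\sum\ell>\zeta_u)\le e^{1-\Lambda}$, which proves the claim.

**Generalization:** Let $\phi:\mathcal X\to[0,1]$ be determined by $\pi$. List batch $u$ as $x_1,\dots,x_m$. Let $\nu_t$ be the mean of $\phi$ under the distribution of $x_t$, and put $\hat\nu_t=\mathbb E[\phi(x_t)\mid\pi,x_{<t}]$. Note that $\frac1m\sum_t\nu_t=\mathcal D\phi$.

Apply stability to $\phi(x_t)\mathbb 1[\hat\nu_t>e^{\zeta_u}\nu_t]$, comparing with a run in which $\pi$ is generated from an independent copy of $x_t$. This gives
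$$\mathbb E(\hat\nu_t-e^{\zeta_u}\nu_t)_+\le e^{1-\Lambda}.$$
The same holds with $\nu_t$ and $\hat\nu_t$ exchanged. Moreover, the variables $\phi(x_t)-\hat\nu_t$ are martingale differences. By the Markov and Azuma inequalities, except with probability $8e^{1-\Lambda}/\theta+2e^{-m\theta^2/8}$,
$$e^{-\zeta_u}\hat E_u\phi\le\mathcal D\phi+\theta,\qquad e^{\zeta_u}\hat E_u\phi\ge\mathcal D\phi-\theta.$$

Now let $g:\mathcal X\to[-1,1]$ be determined by $\pi$. Let $\omega^g$ equal $e^{-\zeta_u}$ where $g>0$ and $e^{\zeta_u}$ elsewhere. Applying the last display to $g_+$ and $g_-$ gives
$$\hat E_u[\omega^gg]\le\mathcal Dg+2\theta.\tag{3}$$

We will use (3) for at most $2k+U$ functions. With probability $1-2\gamma$, all these instances hold, together with the following:

- All averaging errors and Laplace variables are at most $\theta$ in absolute value.
- Every raised flag has $s(A_u-A_{u+1})\ge19\theta$.
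- Every unraised flag has $s(A_u-A_{u+1})\le21\theta$.

We work on this event.

**No abort:** Each update of $\omega_u$ has the form $\omega\leftarrow\mathrm{clip}_u(\omega-\theta2^{-u}g_t)$. Here $g_t=2^usq$ for a flag with index $u$, and $g_t=-2^{u-1}sq$ for a flag with index $u-1$. Let $W_u$ be the sum of these coefficients $2^u$ and $2^{u-1}$, so that $\sum_uW_u=2W$.

If $W_u>0$, put $g=\sum_tg_t/W_u$. Let $\omega_{u,t}$ be the weight just before update $t$. The regret bound for projected online gradient descent, applied at each point of $\mathcal X$, is
$$\sum_t(\omega_{u,t}-\omega^g)g_t\le\frac{2^{u+1}\zeta_u^2}\theta+\frac\theta2W_u.$$
Averaging over the batch and using (3) gives
$$\sum_t\hat E_u[\omega_{u,t}g_t]\le\sum_t\mathcal Dg_t+\frac{2^{u+1}\zeta_u^2}\theta+\frac{5\theta}2W_u.$$

Now sum over $u$. The population terms cancel, since each flag contributes opposite functions to two batches. A flag with index $u$ contributes at least $17\theta2^u$ to the left side. By (2), we get $17\theta W\le2k\theta+5\theta W$, so $W<k$.

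**Accuracy:** Any two admissible weights for batch $U$ differ by at most $3\zeta_U\le\theta$. Hence (3), applied to $\pm q$, gives $|A_U-\mathcal Dq|\le4\theta$. When an answer is given, $|A_1-A_U|\le21U\theta$. The total error is at most $26U\theta\le\tau$. ∎

### B.2 Convergence of Algorithm 1

**Lemma B.2.** *Suppose that $\|g-\nabla F^0(w)\|\le a$ and $a^2\ge L^2/(NB)$. The result $w^+$ of a step with $g$ satisfies*
$$F(w^+)-F^*\le\Big(1-\frac1{3\kappa}\Big)(F(w)-F^*)+\frac{2a^2}\beta-\frac\beta4\|w^+-w\|^2.$$

*Proof.* The point $w^+$ minimizes
$$M(y)=\langle g,y-w\rangle+\beta\|y-w\|^2+f^1(y)-f^1(w).$$
Smoothness and Young's inequality give
$$F(w^+)-F(w)\le M(w^+)+\frac{a^2}\beta-\frac\beta4\|w^+-w\|^2.$$

For the analysis only, draw an independent batch as in Assumption 2. Let $y^*$ minimize the bracket there, and let $V^*$ be the minimum value. Convexity of $f^1$ and Young's inequality give
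$$M(w^+)\le M\big(w+\tfrac13(y^*-w)\big)\le\frac{V^*}3+\frac{\|g-\nabla\hat F^0(w)\|^2}{2\beta}.$$

Take expectations over this batch. Since $\mathbb E\inf\hat F\le F^*$, Assumption 2 gives $\mathbb EV^*\le-(F(w)-F^*)/\kappa$. Also, $\mathbb E\|g-\nabla\hat F^0(w)\|^2\le a^2+L^2/(NB)\le2a^2$. Combining these bounds proves the lemma. ∎

**Lemma B.3.** *Let $4^P\le NB$. If all answers within the budgets (1) are accurate, then no budget is exceeded and $F(\hat w)-F^*\le7\cdot4^{-P}L^2/\mu$. In all cases, $F(\hat w)-F^*\le24L^2/\mu$.*

*Proof.* Put $a_h=2^{-h}L$. We show by induction that the gap after phase $h$ is at most $7a_h^2/\mu$. For step 1, regarded as phase $0$, this follows from Lemma B.2 with $a=L$.

In phase $h$, we have $\|z_j-z_{j-1}\|\le3\cdot2^{-j}L/\beta$, so the stated bounds on $\psi_j$ are valid. Each of the $h+2$ estimates has error at most $a_h/(2(P+2))$. Their targets sum to $\nabla F^0(z_{h+1})$, which lies within $a_h/2$ of $\nabla F^0(w)$.

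Thus Lemma B.2 applies with $a=a_h$. Starting from at most $28a_h^2/\mu$, the gap falls in $T$ steps to at most
$$(6+22e^{-10/3})\,a_h^2/\mu\le7a_h^2/\mu.$$

Summing Lemma B.2 over any initial part of the phase gives $\sum\|w^+-w\|^2\le20Ta_h^2/\beta^2$. By Cauchy–Schwarz, the path has length at most $5Ta_h/\beta$. Hence anchor $j$ moves at most $5T2^{j-h}$ times. Oracle $i=h+1-j$ therefore receives at most $1+15T2^{-i}$ queries in the phase, as (1) allows.

Finally, the projection ensures that the gradient error never exceeds $2L$. Lemma B.2 with $a=2L$ gives the unconditional bound. ∎

### B.3 Completing the Proofs

Give each oracle $\lfloor n/(P+2)\rfloor$ records from every silo. In all cases below, $P\le\log_2(Nn)$.

**Privacy:** Each record lies in at most one batch and is accessed only through Lemma A.1, under a fixed query budget. The protocol is therefore $(\epsilon,\delta)$-private.

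**Excess loss in Theorem 2.1:** Implement oracle $i$ by Algorithm 2 and Lemma A.2, with $k=2dK_i$. The other oracles use independent data, so they can be regarded as part of its analyst.

Note that $\rho\ge c\sqrt d/(Nn)$ in both models. By Lemmas A.1 and B.1, all oracles are accurate with probability $1-1/(Nn)$ provided that
$$\tau_i\ge\mathcal L\big((Nn)^{-1/2}+\sqrt{K_i}\,\rho\big)\quad\text{for all }i.$$
By (1), $\tau_i^{-2}=\widetilde O(4^P)$ and $K_i\tau_i^{-2}=\widetilde O(4^P+\kappa2^P)$. After enlarging $\mathcal L$, it therefore suffices to take the largest $P\geq0$ with
$$2^{-P}\ge\mathcal L\max\{(N\min\{n,B\})^{-1/2},\ \rho,\ \kappa\rho^2\}.$$
If there is none, take $P=0$, which uses no oracle. Lemma B.3 gives the stated risk, since the failure event contributes at most $24L^2/(\mu Nn)$.

There are at most $\sum_i4dK_i=\widetilde O(\kappa d)$ rounds, each involving $\widetilde O(1)$ averages. ∎

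**Excess loss in Theorem 2.2:** Split the share of oracle $i$ into $K_i$ batches. Answer each vector query on a fresh batch, using $2d$ simultaneous calls to Lemma A.1. By Hoeffding's inequality, it suffices that
$$\tau_i\ge\mathcal L\big(\sqrt{K_i/(Nn)}+K_i\rho\big).$$
We have $K_i/\tau_i=\widetilde O(2^P+\kappa)$ and $\kappa\rho\le1/\mathcal L$. So the condition holds when
$$2^{-P}\ge\mathcal L\max\{(N\min\{n,B\})^{-1/2},\ \rho,\ \kappa/(Nn)\}.$$
Conclude as before. There are at most $PT=\widetilde O(\kappa)$ rounds. ∎

## C Proof of Theorem 3.1

For the first two terms we use the strongly convex, and hence PPL, loss
$$f^0(w,x)=\frac\mu2\|w\|^2-\frac L{2\sqrt d}\langle w,x\rangle,\qquad x\in\{\pm1\}^d,\quad\|w\|\le\frac L{2\mu}.\tag{4}$$
Take records $\pm(1,\dots,1)$ with bias $\pm c/\sqrt{Nn}$. Le Cam's two-point argument gives the classical bound $\Omega(L^2/(\mu Nn))$.

We may therefore assume that $Nn$ exceeds any fixed constant. Put
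$$p=\lceil7\log_2(Nn)\rceil,\qquad Q=4p^2\le d,\qquad\rho_0^2=\frac d{\epsilon^2n^2N},\qquad\sigma_{\max}=\frac c{Q+\ln(Nd)}.$$

### C.1 An Information Budget for Masked Signals

Records are vectors in $\{\pm1\}^{\mathcal C}$, where $\mathcal C$ is a finite set of *columns* with $\ln|\mathcal C|=O(Q+\ln d)$. Fix $\sigma\le\sigma_{\max}$. A silo with parameter $z_i\in\mathbb R^{\mathcal C}$ draws records with independent entries. Entry $c$ has mean $\vartheta_{ic}$, equal to $\sigma z_{ic}$ clipped to $[-\frac12,\frac12]$.

Given *signals* $a,a'\in[0,1]^{\mathcal C}$, pair the silos and set
$$z_{2i-1}=a+Y_i,\qquad z_{2i}=a'-Y_i.$$
The *masks* $Y_i$ have independent standard Laplace entries. An unpaired silo has parameter $0$.

With probability at least $0.99$, the masks are small enough that no clipping occurs for any signals. Call this event $\mathcal E$. On $\mathcal E$, the mean record under $\mathcal D$ is exactly $\frac{\lfloor N/2\rfloor}N\sigma(a+a')$.

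Let $\Pi$ be the law of the entire transcript, including the output, given the parameters. The transcript is $(\epsilon,\delta)$-DP. Also, each message depends on the records of only one silo, so the density of $\Pi$ factors as
$$\textstyle\prod_iq_i(\pi,z_i).\tag{5}$$
We use nothing else about the protocol. Because of the clipping, all these laws have the same null sets.

**Lemma C.1.** *Fix $a,a'$. Let $h_1,\dots,h_m\in\mathbb R^{\mathcal C}$ have disjoint supports of size at most $Q$, with $\|h_k\|_1\le1$. Let $\Pi_k$ be the transcript law after $h_k$ is added to one of the two signals. Then*
$$\frac1m\sum_k\mathbb E_Y\,\mathrm{TV}^2(\Pi,\Pi_k)\le CN\sigma^2n^2\Big(\frac{\epsilon^2}m+Q\delta\Big).$$

*Proof.* **Fisher information:** This step is a form of the fingerprinting argument of Bun et al. (2014). Fix all parameters and consider one record $x$ of silo $i$. Let $r(x,\pi)$ be the ratio of its posterior probability to its prior probability.

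Under the product of the marginals of $x$ and $\pi$, DP gives $\mathbb E(r-e^\epsilon)_+\le\delta$ and $\mathbb E(e^{-\epsilon}-r)_+\le\delta$. Hence $r-1=r_1+r_2$, where
$$|r_1|\le e^\epsilon-1,\qquad\mathbb E|r_2|\le2\delta,\qquad\mathbb E_x|r_2|\le2\ \text{ for every }\pi.$$

The functions $x_c-\vartheta_{ic}$ are orthogonal, have $L^2$ norm at most $1$, and are bounded by $2$. Apply Bessel's inequality to $r_1$ and the uniform bound to $r_2$. For any set $A$ of columns, this gives
$$\sum_{c\in A}\mathbb E\big(\mathbb E[x_c-\vartheta_{ic}\mid\pi]\big)^2\le2(e^\epsilon-1)^2+32|A|\delta.$$

The score of the transcript in $z_{ic}$ is $\sigma/(1-\vartheta_{ic}^2)$ times the sum of these conditional means over the $n$ records. It is zero where the mean is clipped. So the Fisher informations $I_{ic}$ satisfy, at every parameter value,
$$\sum_{c\in A}I_{ic}\le C\sigma^2n^2(\epsilon^2+|A|\delta).\tag{6}$$

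**Reduction to one silo:** This step is due to Jayram (2009), and was used for distributed estimation by Braverman et al. (2016). Write $\mathsf h^2(P,P')=\|\sqrt P-\sqrt{P'}\|_2^2$, which is at least $\mathrm{TV}^2(P,P')$.

Let $\Pi^S$ be the law when only the silos in $S$ are shifted by $h_k$, and put $\psi_S=\sqrt{\Pi^S}-\sqrt\Pi$. For disjoint $S,S'$, (5) gives $\Pi^S\Pi^{S'}=\Pi\,\Pi^{S\cup S'}$. Therefore $\|\psi_{S\cup S'}\|=\|\psi_S-\psi_{S'}\|$.

For $t$ disjoint sets with $t$ even, the sum of $\|\psi_S-\psi_{S'}\|^2$ over all pairs is at most $t\sum_S\|\psi_S\|^2$. Merging the sets along a suitable perfect matching thus multiplies $\sum_S\|\psi_S\|^2$ by at most $t/(t-1)$. Pad with empty sets to a power of two and iterate. Since $\prod_{l\ge1}(1-2^{-l})^{-1}<4$,
$$\mathsf h^2(\Pi,\Pi_k)\le4\sum_{i\text{ shifted}}\mathsf h^2(\Pi,\Pi^{\{i\}}).$$

**Moving the mask:** Let $i'$ be the partner of $i$. Let $\Pi'$ be the law when $i$ is shifted by $h_k$ and $i'$ by $-h_k$. Applying the AM–GM inequality to the factor of $i'$ in (5) gives
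$$\mathsf h^2(\Pi,\Pi^{\{i\}})\le2\mathsf h^2(\Pi,\Pi').$$
This is the Pythagorean lemma of Bar-Yossef et al. (2004).

Passing from $\Pi$ to $\Pi'$ merely translates one mask by $\pm h_k$. Integrate along this translation and use Cauchy–Schwarz with $\|h_k\|_2\le1$:
$$\mathsf h^2(\Pi,\Pi')\le\frac12\int_0^1\sum_{c\in\operatorname{supp}h_k}(I_{ic}+I_{i'c})\,dt.$$
Here the integrand is evaluated at the mask translated by $\pm th_k$. The translated mask has at most $e$ times the original Laplace density. Combining the three displays gives
$$\mathbb E_Y\mathsf h^2(\Pi,\Pi_k)\le4e\,\mathbb E_Y\sum_{i=1}^N\sum_{c\in\operatorname{supp}h_k}I_{ic},$$
now evaluated at the unshifted parameters. Sum over $k$ and apply (6). ∎

**The second term of Theorem 3.1.** Use (4) with $a$ uniform on $\{0,1\}^d$, $a'=0$, and $\sigma=\min\{c\rho_0,\sigma_{\max}\}$. By Lemma C.1, flipping one coordinate of $a$ changes the transcript law by at most $0.1$ in total variation on average.

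Hence any estimate of $a$ errs on at least a $0.45$ fraction of the coordinates in expectation. Estimate $a$ by rounding $\hat w$. On $\mathcal E$, each error costs $\Omega(L^2\sigma^2/(\mu d))$. This gives the bound $\widetilde\Omega(\frac{L^2}\mu\min\{1,\rho_0^2\})$.

### C.2 A Multilinear PPL Function

Let $1\le J\le p$. Take a complete binary tree of height $J$, and number its $K=2^{J+1}-1$ nodes in post-order. Each node $\nu$ carries a *token* $v_\nu\in\{0,1\}^p$.

All variables lie in $[0,1]$. Each level $j<J$ has a *switch* $s_j$, a left register and a right register. Level $J$ has one register. Each register has $p$ coordinates, so there are at most $Q$ variables.

A node of height $j<J$ uses the left or right register of level $j$, according to which child it is. The root uses the register of level $J$. The *agreement* of a register coordinate $\xi$ with a token bit is $\xi$ if the bit is $1$, and $1-\xi$ otherwise. Let $\chi_\nu$ be the product of the $p$ agreements of $\nu$, and let $\Sigma_\nu$ be their sum.

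Set $m_j=2^j(p+j(p+\frac32))$ and $M_j=m_j+2^{j+1}$. Then $m_j+M_j\le2^jQ$ for $j<J$.

For a leaf, let $H_\nu=-\Sigma_\nu$. For a node of height $j+1$ with left child $\lambda$ and right child $\lambda'$, let
$$H_\nu=(1-s_j)(H_\lambda-2^j)+s_j\chi_\lambda(H_{\lambda'}-M_j)-2^j\chi_\lambda-2^{j+1}\chi_{\lambda'}\Sigma_\nu.\tag{7}$$

The *solution* of a leaf puts its token in its register. The solution of an internal node $\nu$ extends that of $\lambda'$ by setting $s_j=1$ and putting $v_\lambda$ and $v_\nu$ in their registers.

Since $m_{j+1}=m_j+M_j+2^j+2^{j+1}p$, induction shows that a node of height $j$ satisfies
$$-m_j+2^j(p-\Sigma_\nu)\le H_\nu\le0,\tag{8}$$
with value $-m_j$ at its solution.

Stretch every level-$j$ variable $\xi$ to $w=2^j\xi$. Let $H(w)$ be the root's function on the resulting box, and let $w^*$ be the root's solution. By (8), $w^*$ minimizes $H$.

**Columns:** Define $A_{\rm root}=1$, $A_\lambda=A_\nu(1-s_j)$ and $A_{\lambda'}=A_\nu s_j\chi_\lambda$. Unrolling (7) writes $-H$ as a sum of non-negative multilinear terms. A node $\nu$ of height $j$ contributes:

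- $p$ *pointer* terms, each equal to $2^jA_\nu\chi_{\lambda'}$ times one agreement of $\nu$ (for a leaf, omit $\chi_{\lambda'}$);
- if $j\ge1$, the terms $2^{j-1}A_\nu(1-s_{j-1})$ and $A_\nu(M_{j-1}s_{j-1}+2^{j-1})\chi_\lambda$.

A term *tests* the tokens whose factors $\chi$ it contains. A *column* $c$ consists of a term and a candidate value for each tested token. For a pointer term, it also includes a candidate for the one bit in its agreement.

Let $\phi_c(w)$ be the term evaluated with these candidates. The family $(\phi_c)$ does not depend on the true tokens, and it has $e^{O(Q)}$ members. Call a column *active* if all its candidates are correct. Then
$$H=-\sum_{c\text{ active}}\phi_c.$$

Let *link $l$* consist of the active columns whose last tested token is number $l-1$. Link $1$ consists of those that test no token. The pointer terms of node $l$ belong to link $l$. Indeed, the predecessor of an internal node is its right child, and the predecessor of a leaf other than the first is the last token tested by $A_\nu$. Consequently:

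- Each link has at most $p+J+1\le Q$ columns.
- Link $l$ is determined by $v_1,\dots,v_l$.
- For $l\ge2$, different values of $v_{l-1}$ place link $l$ on disjoint sets of columns.

**Lemma C.2.** *Put $G=16Q^2$.*

1. *If all $|x_c|\le1$, then $\sum_cx_c\phi_c$ is $G$-Lipschitz and $G$-smooth on the box.*
2. *For $0<\varsigma\le1$, the function $\varsigma H$, constrained to the box, is PPL with smoothness parameter $G$ and condition number $2^{19}Q^92^J/\varsigma$.*

*Proof.* **Part 1.** Summing a factor $\chi$ or an agreement over its candidates gives $1$. The switch products of all nodes of height $j$ also sum to $1$. So the columns from height $j$ contribute a multilinear function bounded by $2^jQ$, which involves only levels $j-1$ and above.

Every partial derivative in a level-$i$ coordinate of $w$ is therefore at most
$$2^{-i}\cdot2\sum_{j\le i+1}2^jQ\le8Q$$
in absolute value. This derivative is itself multilinear in the unstretched variables, so it changes by at most $16Q\|\xi-\xi'\|_1$ between points $\xi$ and $\xi'$. Part 1 follows.

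**Part 2.** The *slope* of a coordinate move is the rate at which it decreases the function, measured in $w$. Put $\gamma=1/(2Q)$. We claim that, away from the solution of $\nu$, some feasible coordinate move has slope at least $\gamma$ for $H_\nu$. Moreover, if this move is in the register of $\nu$, it increases an agreement.

The claim is clear for leaves. For (7), note that each $H_\nu$ is non-increasing in its own agreements, and that
$$\partial H_\nu/\partial s_j=2^j-H_\lambda-\chi_\lambda(M_j-H_{\lambda'}).$$
There are three cases.

- *$\chi_\lambda<\gamma$.* The derivative is at least $2^{j-1}$, so decrease $s_j$ if it is positive. If $s_j=0$, use the inductive move for $\lambda$. The term $-2^j\chi_\lambda$ can only increase its slope.
- *$\gamma\le\chi_\lambda<1$.* Increase an agreement of $\lambda$ that is below $1$. The term $-2^j\chi_\lambda$ contributes slope at least $\gamma$, and the other terms contribute non-negative slope.
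- *$\chi_\lambda=1$.* The derivative is at most $-2^j$, so increase $s_j$ if it is below $1$. If $s_j=1$ and $\lambda'$ is not at its solution, use the inductive move for $\lambda'$, which the last term of (7) can only help. Otherwise $\chi_{\lambda'}=1$, and increasing an agreement of $\nu$ has slope $1$.

This proves the claim. The same formulas show that at $w^*$ every partial derivative has magnitude at least $1$, with $H$ increasing into the box.

Now put $\eta=\gamma/(2G)$. Given $w$, round to $0$ or $1$ every unstretched variable that lies within $\eta$ of that value. By the proof of part 1, this changes each slope by at most $\gamma/2$.

If the rounded point is not $w^*$, the claim gives a move from $w$ with slope at least $\gamma/2$ and room at least $\eta$. If it is $w^*$, move the coordinate farthest from $w^*$ toward $w^*$. In both cases there is a feasible move with slope at least $\gamma/2$ and length
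$$\ell=\eta2^{-J}\|w-w^*\|_\infty\le1.$$

Taking the fraction $\varsigma\gamma/(2G)$ of this move gives
$$-G\min_{y\in\text{box}}\Big[\varsigma\langle\nabla H(w),y-w\rangle+\tfrac G2\|y-w\|^2\Big]\ge\frac{\varsigma^2\gamma^2\ell}8.$$
On the other hand, $\varsigma(H(w)-H(w^*))\le\varsigma G2^J\ell/\eta$. So the PPL inequality holds with condition number $8G^22^J/(\varsigma\gamma^2\eta)=2^{19}Q^92^J/\varsigma$. ∎

### C.3 The Third Term

**Parameters:** Choose a large constant $C_1$, and let $c_1=2^{-22}/C_1$. Set
$$\sigma=\min\{c_1\kappa\rho_0^2/Q^{11},\ \sigma_{\max}\}.$$
It suffices to prove the bound $\widetilde\Omega(L^2\sigma^2/\mu)$. If $\sigma\le\rho_0$, this follows from Section C.1, so assume $\sigma>\rho_0$.

The right side of the PPL inequality is non-decreasing in $\beta$ (Karimi et al., 2016, Lemma 1). Decreasing $\beta$ therefore only shrinks the problem class, and we may assume $\sigma=c_1\kappa\rho_0^2/Q^{11}$.

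Let $J$ be the least integer with $2^J\ge C_1Q\sigma^2/\rho_0^2$. Then
$$2^{-22}\kappa\sigma/Q^{10}\le2^J\le2^{-21}\kappa\sigma/Q^{10}.\tag{9}$$
Since $d\ge Q$, we also have $K=O(Nn^2)$, and hence $1\le J\le p$.

**Instance:** Use $b=\lfloor d/Q\rfloor$ blocks of variables, each with its own columns and independent uniform tokens. Define
$$f^0(w,x)=-\frac{L^2}{\beta bG}\sum_{r=1}^b\sum_cx_{r,c}\,\phi_c\Big(\frac{\beta\sqrt b}Lw^{(r)}\Big).$$
Let $f^1$ be the indicator of the product of the rescaled boxes, with unused coordinates fixed at $0$. Lemma C.2(1) gives Assumption 1.

Let $a$ equal $1/Q$ on the odd links and $0$ elsewhere. Define $a'$ in the same way from the even links. This alternation is borrowed from pointer chasing (Nisan and Wigderson, 1993). On $\mathcal E$,
$$F^0(w)=\frac{L^2\varsigma}{\beta bG}\sum_rH^{(r)}\Big(\frac{\beta\sqrt b}Lw^{(r)}\Big),\qquad\varsigma=\frac{\lfloor N/2\rfloor\sigma}{NQ}\ge\frac\sigma{3Q}.$$
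Rescaling and direct sums preserve the PPL condition number. By Lemma C.2(2) and (9), $F$ is $\mu$-PPL.

Say that block $r$ *succeeds* if rounding the root register of $\hat w^{(r)}$ gives the root token $v_K$. By (8) and (9), on $\mathcal E$ each unsuccessful block adds at least
$$\frac{L^2\varsigma2^{J-1}}{\beta bG}\ge\frac{cL^2\sigma^2}{\mu bQ^{13}}\tag{10}$$
to the excess loss. It remains to show that most blocks fail.

**A typical link has little influence:** Given the tokens, the $bK$ links are disjoint. Apply Lemma C.1 to the shifts that delete one link. The average squared total variation is at most
$$CN\sigma^2n^2\Big(\frac{\epsilon^2}{bK}+Q\delta\Big)\le\frac{2C}{C_1}+o(1)\le0.01.\tag{11}$$
Here $o(1)$ refers to $Nn\to\infty$.

**Every link is needed:** Fix a block and a link $k$. For $S\subseteq[K]$, let $P_S$ be the joint law of the tokens, masks and transcript when this block's signal contains only the links in $S$. Put
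$$S_l=[l]\setminus\{k\},\qquad t_l=\mathrm{TV}(P_{S_l},P_{S_{l-1}}).$$
Then $t_k=0$.

Let $k\le l<K$. Links $l$ and $l+1$ are held by disjoint sets of silos. By (5), the likelihood ratio $R$ for adding link $l+1$ is therefore the same whether we start from $S_l$ or from $S_{l-1}$. Since $(1-R)_+\in[0,1]$,
$$t_{l+1}=\mathbb E_{P_{S_l}}(1-R)_+\le t_l+\mathbb E_{P_{S_{l-1}}}(1-R)_+=t_l+\mathrm{TV}\big(P_{S_{l-1}},P_{S_{l-1}\cup\{l+1\}}\big).$$

To bound the last term, condition on every token except $v_l$. The signals under $S_{l-1}$ are then fixed. The $2^p$ equally likely values of $v_l$ place link $l+1$ on disjoint sets of columns. Lemma C.1 with $m=2^p$ bounds the term by $C\sqrt{Nn^2Q(Nn)^{-7}}$.

Summing over $l$ and using $K=O(Nn^2)$ gives $t_K=O(\sqrt{Q/(Nn)})=o(1)$.

Under $P_{S_{K-1}}$, the transcript is independent of $v_K$. So when link $k$ alone is deleted, the block succeeds with probability at most $2^{-p}+t_K=o(1)$.

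**Conclusion:** The last bound holds for every block and every $k$. Averaging over both and using (11), the expected fraction of successful blocks in the full instance is at most $0.1+o(1)$.

Since $\Pr(\mathcal E)\ge0.99$, (10) shows that some choice of tokens, and of masks in $\mathcal E$, has excess risk $\Omega(L^2\sigma^2/(\mu Q^{13}))$. This is $\widetilde\Omega(\frac{L^2}\mu\min\{1,\kappa^2\rho_0^4\})$. Taking the largest of the three lower bounds proves Theorem 3.1. ∎
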